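# OPTIMAL OFFLINE SUMMARIES OF TIME-CONSTRAINED WEIGHTED SIMILARITY ON EVERY SOCIAL GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-constrained cosine similarity and Pearson correlation count an item only if one user rated it within a given time after the other. We determine, up to an absolute constant factor, the number of bits needed to store these similarities on all edges of a known social graph, with additive error $\varepsilon\le 1/24$. For every graph, a user of degree $d\ge1$ costs
$$\varphi_\varepsilon(d)=\min\{d,\varepsilon^{-2}\}\,\bigl(1+|\ln(\varepsilon^2d)|\bigr)$$
bits. The upper bound is for one summary computed offline from the whole data set. It holds for arbitrary real ratings, timestamps and window lengths. The lower bound holds for every method, already with two rating values and no time constraint. Thus neither weights nor time constraints increase the order of the worst-case offline storage cost. A special case determines the sup-norm metric entropy of the linear ordering polytope.

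## FIELD

This paper concerns lower bounds and matching constructions for compressing the weighted influence graphs used in collaborative filtering and viral marketing.

## BACKGROUND

Influence maximization starts from a social graph with a number on each directed edge. When these numbers are learned from timestamped ratings, it is natural to ask how much of the rating history has to be kept.

Ahmed, Kutzkov and Nikitaki (*Weighted similarity estimation in data streams with applications to collaborative filtering and viral marketing*, US Patent 10,713,579, 2020) proposed time-constrained cosine and Pearson similarity for this purpose. They keep min-wise samples with their timestamps and build the weighted graph from them. The number of samples grows with the largest rating.

Daliri, Freire, Musco, Santos and Zhang (*Sampling methods for inner product sketching*, arXiv:2309.16157) showed that $O(\varepsilon^{-2})$ coordinated samples, drawn in proportion to squared entries, estimate an inner product of unit vectors with constant probability. Timestamps can be attached to these samples. For all pairs among $m$ users, at constant error and on a fixed rating scale, this gives $O(\log^2m)$ bits per user after identifiers and times are replaced by ranks.

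Without time constraints, Alon and Klartag (*Optimal compression of approximate inner products and dimension reduction*, arXiv:1610.00239) proved that all pairs cost $\Theta(\varepsilon^{-2}\log m)$ bits per user when $m^{-0.49}\le\varepsilon\le0.1$. Jain (*The sharp dimension bound in the Johnson–Lindenstrauss lemma*, arXiv:2608.13782) treats smaller $\varepsilon$. These arguments rest on Euclidean dimension reduction, which mixes the items and does not preserve a separate time test for each one.

General entropy bounds come close in the unweighted case, where every user ranks in every item's time order. There, Rudelson and Vershynin (*Combinatorics of random processes and sections of convex bodies*, Ann. Math., 2006) give $O(\log^{1+\eta}m)$ bits per user for fixed $\varepsilon,\eta>0$. Aiyer, Mansour, Moran, Shao and Waknine (*Scale-sensitive shattering*, arXiv:2605.13684) obtain a single logarithm for a fixed function class. Their constants may depend on its shattering dimension, which here grows with $m$.

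To our knowledge, no tight offline bound was known under a time constraint, even for the complete graph.

## SUMMARY

We prove that the optimal size is $\Theta(\sum_u\varphi_\varepsilon(d_u))$, where $d_u$ is the degree of user $u$ and $\varepsilon\le1/24$. At constant error this is $\Theta(\log(1+d_u))$ bits for user $u$. On the complete graph, the whole summary has the same order of size as the time order of a single item.

The construction stores outcomes of comparisons instead of timestamps. With a constant number of comparisons per sample, the decoder can settle half of any weighted collection of time tests. It also knows which tests remain open, so both parties can shift weight to neglected edges without communicating. A second device lets the decoder guess which samples come from the same item. This removes all dependence on the rating scale.

Several ingredients are borrowed. The samples are a rounded form of the threshold sampling used by Daliri et al. Lemma 1 is a weighted, partial counterpart of the local sorting theorem of Goddard, Kenyon, King and Schulman (*Optimal randomized algorithms for local sorting and set-maxima*, SIAM J. Comput., 1993), which also uses random samples of vertices. We use multiplicative weights as in Freund and Schapire (JCSS, 1997) and random truncation as in Rhee and Glynn (Oper. Res., 2015). The lower bound adapts the subset encoding of Larsen and Nelson (*Optimality of the Johnson–Lindenstrauss lemma*, FOCS 2017). All the statements needed are proved below.

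## DETAILED DESCRIPTION

### Similarity Measures

A *data set* consists of $m$ users, a finite set $I$ of items, vectors $x_u\in\mathbb R^I$ with $\|x_u\|_2\le1$, real timestamps $t_{ui}$, and a window $\tau\in[0,\infty]$. Put
$$M_{uv}=\sum_{i\in I}x_{ui}x_{vi}\,\Omega_i(u,v),\qquad \Omega_i(u,v)=\mathbf 1[\,0\le t_{vi}-t_{ui}\le\tau\,].$$

**Cosine similarity** is the case in which $x_u$ is the normalized rating vector, with zeros on unrated items.

**Pearson correlation** is the case in which the user's mean is subtracted from each given rating before normalizing.

Let $G$ be a simple graph on the users. Each edge gives two *arcs*, one in each direction. An *$\varepsilon$-summary* is a bit string from which a decoder recovers $M_e$ within $\varepsilon$ for every arc $e$. The encoder sees the whole data set, and the decoder knows only $G$ and $\varepsilon$. Let $S(G,\varepsilon)$ be the least length that suffices for all data sets.

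Set $\varphi_\varepsilon(0)=0$. The function $\varphi_\varepsilon$ is continuous, strictly increasing and unbounded on $[0,\infty)$. Changing $d$ or $\varepsilon$ by a constant factor changes it by at most a constant factor. All implicit constants below are absolute.

### Partial Sorting

A pair of keys is *decided* if its order follows by transitivity from the comparisons made so far.

**Lemma 1.** *Let $n$ keys have a hidden linear order, and let $\nu\ge0$ be known weights on ordered pairs of distinct keys. There is a randomized procedure that makes at most $2^{14}n$ comparisons in expectation and leaves at most half of the weight undecided in expectation.*

*Proof.* A *pivot step* at a key $v$ takes a parameter $s$ and weights $p_w\ge0$ on the other keys, with total at most 1. It chooses each $w$ independently with probability $q_w=\min\{1,sp_w\}$ and compares the chosen keys with $v$. Call $w$ *shielded* if a chosen key equals $w$ or lies between $v$ and $w$.

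Number the keys on one side of $v$ moving away from $v$. Their expected unshielded weight is
$$\sum_kp_k\prod_{l\le k}(1-q_l)\le\frac1s\sum_kq_k\prod_{l<k}(1-q_l)\le\frac1s .$$
So a pivot step makes at most $s$ comparisons and leaves weight at most $2/s$ unshielded, both in expectation.

We use induction on $n$. The cases $n\le1$ and $\nu=0$ are trivial, so normalize the total weight to 1. Put $p^v_u=\nu(u,v)/\sum_{u'}\nu(u',v)$, with $0/0=0$. First compare directly all pairs with $p^v_u>2^{-12}$. There are at most $4096n$ of them. Then proceed as follows.

1. Draw independent uniform $\xi_w\in[0,1]$, and let $V'=\{w:\xi_w<2^{-8}\}$. Compare each $v$ with the members of
$$P(v)=\{w:p_w^v\le2^{-12},\ \xi_w<16p_w^v\}\subseteq V'.$$
This is a pivot step with $s=16$. The expected $\nu$-weight that is neither directly compared nor shielded is at most $1/8$.

2. For $u\ne w$, put $\nu_1(u,w)=\sum_v\nu(u,v)\mathbf 1[w\in P(v)]$. Its expected total is at most 16. At each $u$, make a fresh pivot step with $s=256$ and the normalized weights $\nu_1(u,\cdot)$. Call the chosen set $P'(u)\subseteq V'$. The expected unshielded $\nu_1$-weight is at most $1/8$.

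3. For $w'\ne w$, put $\nu_2(w',w)=\sum_u\nu_1(u,w)\mathbf 1[w'\in P'(u)]$. Its expected total is at most $2^{12}$. If $|V'|>n/32$, which has probability at most $1/8$, stop. Otherwise run the procedure on $V'$ fifteen times, each time with $\nu_2$ restricted to the undecided pairs. This case contributes at most $2^{12-15}=1/8$ to the expected undecided $\nu_2$-weight.

Suppose $w\in P(v)$ shields $u$. Then $(u,v)$ is decided if $w=u$ or $(u,w)$ is decided. Likewise, if $w'\in P'(u)$ shields $w$, then $(u,w)$ is decided if $w'=w$ or $(w',w)$ is decided. The expected undecided $\nu$-weight is therefore at most the sum of the four losses of $1/8$. The expected number of comparisons is at most
$$(4096+16+256)n+15\cdot2^{14}n/32\le2^{14}n.\qquad\square$$

Repeat the procedure in *phases*, each time on the undecided pairs. Let $j(p)\ge1$ be the first phase after which the pair $p$ is decided. The expected fraction of weight with $j(p)>j$ is at most $2^{-j}$. Summing over pairs of positive weight gives
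$$\mathbb E\sum_p\nu(p)\,2^{j(p)/2}\le5\sum_p\nu(p).\tag{1}$$

### Weighted Samples

Through Lemma 3, assume $\|x_u\|_2\le1/2$. Round each nonzero $x_{ui}$, independently and without bias, to an adjacent signed power of two $z_{ui}$, and keep the zeros. Then $\|z_u\|_2\le1$, and $\mathbb Ez_{ui}z_{vi}=x_{ui}x_{vi}$ for $u\ne v$. The probabilities and moment bounds below are conditional on $z$, and the bounds are uniform in $z$.

Independently for each item $i$, draw a uniform infinite bit string $h_i$ and a number $Y_i\in\{1,4,16,\dots\}$ with $\Pr[Y_i\ge4^k]=4^{-k}$. Thus $\Pr[Y_i\ge y]\le1/y$ for all $y>0$.

Call $a=(u,i)$ a *token* of user $u$ if $z_{ui}^2Y_i\ge1$. Its *level* $\ell(a)$ is defined by $4^{\ell(a)}=z_{ui}^2Y_i$, so that
$$\Pr[(u,i)\text{ is a token of level at least }\ell]=4^{-\ell}z_{ui}^2.\tag{2}$$
Its *label* consists of the sign of $z_{ui}$, the level, and the first $\ell(a)$ bits of $h_i$. By (2), listing a user's labels takes $O(1)$ expected bits.

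Let $T_u$ be the number of tokens of $u$. Given one $Y_i$, it is at most 1 plus a sum of independent indicators of total mean at most 1. Hence
$$\mathbb E[T_u^k\mid Y_i]=O(1)\qquad(1\le k\le5).\tag{3}$$

A *candidate* $p=(a,b)$ on the arc $e=(u,v)$ consists of a token $a$ of $u$ and a token $b$ of $v$. Its value $w_p$ is $2^{|\ell(a)-\ell(b)|}$ times the product of the two signs. It is a *match* if both tokens come from the same item $i$, and a *hit* if in addition $\Omega_i(u,v)=1$.

Item $i$ produces a match with probability $\min\{z_{ui}^2,z_{vi}^2\}$. The value of that match is $z_{ui}z_{vi}$ divided by this probability. Averaging also over $z$,
$$X_e=\sum_{\text{hits }p\text{ on }e}w_p\qquad\text{satisfies}\qquad\mathbb EX_e=M_e.\tag{4}$$

### Guessing the Matches

We would like to apply Lemma 1 with weight $w_p^2$ on each candidate. However, every level can contribute a constant to the expected total, so the sum can diverge. The matches alone have bounded expected weight, but the decoder does not know which candidates they are. The next lemma supplies a sufficiently good guess.

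Fix a probability vector $\pi$ on the users. Give the token $a=(u,i)$ the *mass* $\nu(a)=\pi_u4^{\ell(a)}$, and ignore tokens of mass zero. Put
$$\omega_i=\sum_u\pi_uz_{ui}^2,\qquad W_i=\omega_iY_i.$$
Then $\sum_i\omega_i\le1$, and the tokens of item $i$ have total mass at most $W_i$.

**Lemma 2.** *From $\pi$ and the users' labels alone, one can compute numbers $\kappa(a)>0$ of total at most 1 with the following property. For each item $i$ there is a random variable $R_i\ge0$, independent of $Y_i$, such that $\mathbb E\sqrt{R_i}=O(1)$ and, for every $A\ge\max\{1,W_i\}$,*
$$\sum_{a\text{ of item }i}\frac{\nu(a)}A\left(\frac{\nu(a)}{A\,\kappa(a)}\right)^{1/16}=O\bigl((1+R_i)^{1/4}\bigr).$$

*Proof.* An infinite string *covers* a token if it begins with the bits of $h$ recorded in that token's label. We first construct $R_i$ so that, for every $r\ge1$, any $r$ strings cover mass at most $R_i\sqrt r$ among the items $f\ne i$. All sums over $f$ exclude $i$.

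Let $R^0=\sum_fW_f\mathbf 1[W_f>1]$. Since $\Pr[W_f>t]\le\omega_f/t$,
$$\mathbb E\sqrt{R^0}\le\sum_f\mathbb E\bigl[\sqrt{W_f}\,;\,W_f>1\bigr]\le2\sum_f\omega_f\le2.$$

For an item with $0<W_f\le1$, put $s_f=\lfloor\log_2(1/W_f)\rfloor$. Place each of its tokens $a$ in *layer* $\min\{\ell(a),s_f\}$. Let $\nu_{fs}$ be the mass of item $f$ in layer $s$. Then $\nu_{fs}\le2^{-s}$.

By (2), the tokens of level $s$ have expected mass at most 1. The items with $s_f=s$ have expected mass at most $\sum_f2^{-s}\Pr[W_f>2^{-s-1}]\le2$. Hence $\sum_f\mathbb E\nu_{fs}\le3$.

Divide layer $s$ into buckets according to the first $s$ bits of $h_f$. Let $Q_s$ be the sum of the squared bucket masses. Different items are independent, so
$$\mathbb EQ_s\le\sum_f\mathbb E\nu_{fs}^2+2^{-s}\Bigl(\sum_f\mathbb E\nu_{fs}\Bigr)^2\le12\cdot2^{-s}.$$
Tokens in layer $s$ have level at least $s$, so a string covers tokens from at most one bucket of that layer. Thus $r$ strings cover mass at most $\sqrt{rQ_s}$ there. The variable $R_i=R^0+\sum_s\sqrt{Q_s}$ has the covering property, does not depend on item $i$, and satisfies $\mathbb E\sqrt{R_i}=O(1)$.

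To define $\kappa$, repeatedly choose a string that covers the largest mass not yet covered. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the masses gained, and let $\rho(a)$ be the step at which $a$ is first covered. Put
$$\Sigma=\sum_r\frac{\sigma_r}r,\qquad\kappa(a)=\frac{\nu(a)}{\rho(a)\,\Sigma}.$$

Since $r\sigma_r\le W_i+R_i\sqrt r$, we have $\sigma_r\le A(1+R_i)/\sqrt r$. Therefore $\Sigma\le3A(1+R_i)$, and
$$\frac{\nu(a)}{A\,\kappa(a)}\le3(1+R_i)\rho(a).\tag{5}$$

The single string $h_i$ covers all tokens of item $i$. By the greedy rule, those with $\rho(a)\ge r$ have mass at most $\sigma_r$. On the tokens of item $i$, the measure $\bar\nu=\nu/A$ therefore has total at most 1 and satisfies $\bar\nu(\rho\ge r)\le(1+R_i)/\sqrt r$.

Summation by parts gives $\sum\bar\nu(a)\rho(a)^{1/3}=O(1+R_i)$. Hölder's inequality then gives $\sum\bar\nu(a)\rho(a)^{1/16}=O((1+R_i)^{3/16})$. Combining this with (5) proves the lemma. $\square$

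### One Round of Encoding

Each round gives the decoder an estimate $Z_e$ and a loss $\Lambda_e$. The loss controls both the variance and the bias of the estimate.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and let $\mu$ be a positive probability vector on the arcs, known to both parties. Using shared coins, the encoder can send a self-delimiting message of expected length $O(m)$, from which the decoder computes numbers $Z_e,\Lambda_e$ such that*

- (a) $\varepsilon^2Z_e^2\le\Lambda_e\le1$ *for every arc;*
- (b) $|\mathbb EZ_e-M_e|\le C\varepsilon+2\varepsilon^{-1}\mathbb E\Lambda_e$ *for every arc;*
- (c) $\sum_e\mu_e\mathbb E\Lambda_e\le C\varepsilon^2$.

*Proof.* Isolated users are ignored.

**Weights for the variance.** Set $\mu_{uv}=0$ off the arcs, and put $c_v=\sum_u(\mu_{uv}+\mu_{vu})$. Then $\sum_vc_v=2$. For each $v$, apply Lemma 2 with $\pi_u=(\mu_{uv}+\mu_{vu})/c_v$. Denote the resulting quantities by $\nu_v,\omega_{vi},\kappa_v,R_{vi}$.

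The encoder sends all labels. With each token $b=(v,i)$ it also sends, in unary, the integer $\eta_b=\lceil1+\omega_{vi}/z_{vi}^2\rceil$. This takes $O(1)$ expected bits per user, because
$$\sum_{i:\,z_{vi}\ne0}z_{vi}^2\,\eta_{(v,i)}\le3.\tag{6}$$

Consider a candidate $p$ on an arc $e$. For this step, let $b$ denote its token of lower level, with ties broken by a fixed rule. Let $v$ be the owner of $b$, and let $a$ be the other token. Define
$$\alpha_p=\mu_eT_vw_p^2,\qquad\beta_p=c_vT_v\eta_b\,\kappa_v(a).$$
The decoder knows these numbers. A given pair $a,b$ arises from at most two candidates, so (2), (3) and (6) give
$$\mathbb E\sum_p\beta_p=O(1).\tag{7}$$

For $b=(v,i)$, take $A=\eta_b4^{\ell(b)}\ge\max\{1,\omega_{vi}Y_i\}$. Then
$$\alpha_p\le c_vT_v\eta_b\frac{\nu_v(a)}A,\qquad\frac{\alpha_p}{\beta_p}\le\frac{\nu_v(a)}{A\,\kappa_v(a)}.$$
By Lemma 2, the sum of $\alpha_p(\alpha_p/\beta_p)^{1/16}$ over matches with lower token $b$ is $O(c_v\eta_bT_v(1+R_{vi})^{1/4})$. By (3) and Cauchy–Schwarz, $\mathbb E[T_v(1+R_{vi})^{1/4}\mid Y_i]=O(1)$. Using (6) again,
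$$\mathbb E\sum_{\text{matches }p}\alpha_p(\alpha_p/\beta_p)^{1/16}=O(1).\tag{8}$$

**Weights for the bias.** For $e=(u,v)$, let $B_e$ be the sum of $2^{\ell(a)}$ over the $T=T_u+T_v$ tokens of its endpoints. A token belongs to at most one match on $e$, so the sum of $|w_p|$ over these matches is at most $B_e$.

Put $\psi(B)=\min\{\varepsilon B^3,B/\varepsilon\}$. Then $\psi(B_e)\le T^3\sum_a\psi(2^{\ell(a)})$. Also,
$$\sum_{\ell\ge0}4^{-\ell}\psi(2^\ell)=\sum_{\ell\ge0}\min\{\varepsilon2^\ell,(\varepsilon2^\ell)^{-1}\}\le4.$$
By (2) and (3),
$$\mathbb E\psi(B_e)\le\mathbb E[T^2\psi(B_e)]=O(1).\tag{9}$$

**Comparisons.** Give each token $a=(u,i)$ three keys,
$$a^-=(i,t_{ui},0),\qquad a^0=(i,t_{ui},1),\qquad a^+=(i,t_{ui}+\tau,2).$$
Order the keys lexicographically, breaking ties by owner. If $a$ belongs to $u$ and $b$ to $v$, the candidate $(a,b)$ on $(u,v)$ is a hit exactly when $a^-<b^0<a^+$.

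For each candidate $p$ on $e$, give these two pairs of keys the weight $\beta_p+\mu_e\psi(B_e)$. Run the phases of Lemma 1 with shared coins. Let $j_p\ge1$ be the first phase after which both pairs are decided. An arc has at most $T^2$ candidates, so (1), (7) and (9) give
$$\mathbb E\sum_e\sum_{p\text{ on }e}\bigl(\beta_p+\mu_e\psi(B_e)\bigr)2^{j_p/2}=O(1).\tag{10}$$

Let $\gamma=2^{1/34}$. Considering the cases $\alpha\le\beta\gamma^{16j}$ and $\alpha>\beta\gamma^{16j}$ shows that
$$\alpha\gamma^j\le\beta\,2^{j/2}+\alpha(\alpha/\beta)^{1/16}.$$
Hence (8) and (10) give
$$\mathbb E\sum_{\text{matches }p}\alpha_p\gamma^{j_p}=O(1).\tag{11}$$

The encoder draws an independent integer $J\ge0$ with $\Pr[J\ge j]=\gamma^{-j}$. It sends $J$ in unary and one bit for each comparison in the first $J$ phases. The decoder knows the weights and the coins, so it can replay these phases without being told which keys are compared. The whole message has expected length $O(m)$.

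**Outputs.** Let $g_e$ be the least integer $g\ge0$ with $\varepsilon B_e\gamma^g>1$, and let $g_e=\infty$ if $B_e=0$. Define
$$Z_e=\sum_{\text{hits }p\text{ on }e}w_p\gamma^{j_p}\,\mathbf 1[j_p\le J,\ j_p<g_e],$$
$$F_e=\mathbf 1[\,1\le g_e\le J\text{ and some candidate on }e\text{ has }j_p\ge g_e\,],$$
$$\Lambda_e=\max\{\varepsilon^2Z_e^2,F_e\}.$$
The decoder can compute all three from the message. They vanish when $B_e=0$, so assume $g_e<\infty$.

If $g_e=0$, then $Z_e=0$. Otherwise $|Z_e|\le B_e\gamma^{g_e-1}\le1/\varepsilon$. This proves (a).

Write $\mathbb E_J$ for the average over $J$ alone. Then $\mathbb E_JZ_e$ is the sum of $w_p$ over hits with $j_p<g_e$. It equals $X_e$ unless some candidate has $j_p\ge g_e$, in which case it differs from $X_e$ by at most $B_e$. In that case there are two possibilities.

- If $g_e=0$, then $B_e=\varepsilon\psi(B_e)$.
- If $g_e\ge1$, then $B_e\le\gamma^{1-g_e}/\varepsilon\le2\varepsilon^{-1}\mathbb E_JF_e$.

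Now (4) and (9) give (b).

There are at most $\min\{T_u,T_v\}$ matches on $e$. By Cauchy–Schwarz,
$$\mu_e\mathbb E_JZ_e^2\le\sum_{\text{matches }p\text{ on }e}\alpha_p\gamma^{j_p}.$$
When $g_e\ge1$, we have $\gamma^{-g_e}<\varepsilon B_e\le1$, and so
$$\mathbb E_JF_e\le\gamma^{-3g_e}\sum_{p\text{ on }e}\gamma^{2j_p}\le\varepsilon^2\psi(B_e)\sum_{p\text{ on }e}2^{j_p/2}.$$
Together with (10) and (11), these bounds prove (c). $\square$

### The Summary

**Theorem 1.** *If $G$ has $m$ vertices and at most $md$ edges, where $d\ge1$, then $S(G,\varepsilon)=O(m\varphi_\varepsilon(d))$ for all $0<\varepsilon\le1$.*

*Proof.* Let $N\le2md$ be the number of arcs. Assume first that $\varepsilon^2d\ge1$ and $\|x_u\|_2\le1/2$. We begin by obtaining error $O(\varepsilon)$.

Put $k=\lceil\varepsilon^{-2}(1+\ln(\varepsilon^2d))\rceil$ and $\lambda=\varepsilon^2k\ge1$. Run $k$ rounds of Lemma 3 with fresh randomness. In round $t$, use
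$$\mu_e^t\ \propto\ \exp\Bigl(\sum_{s<t}\Lambda_e^s\Bigr).$$
Both parties know this vector. Put
$$H_e=\sum_{t=1}^k\Lambda_e^t,\qquad\Delta_e=\frac1k\sum_{t=1}^kZ_e^t-M_e.$$

Since $\exp(\Lambda)\le1+2\Lambda$ on $[0,1]$, property (c) gives
$$\mathbb E\sum_e\exp(H_e)\le N\exp(2C\lambda).\tag{12}$$

In one round, let $y=\pm\varepsilon Z_e/8$ and $\Lambda=\Lambda_e$. By (a), $y^2\le\Lambda/64$ and $\exp(y)\ge7/8$. Therefore
$$\exp(y-\Lambda)\le\exp(y)(1-\Lambda/2)\le1+y+y^2-\tfrac7{16}\Lambda\le1+y-\Lambda/4.$$
By (b), the expectation of the right side, given the earlier rounds, is at most $\exp(\pm\varepsilon M_e/8+C\varepsilon^2)$. Multiplying over the rounds and adding the two signs gives
$$\mathbb E\exp\Bigl(\frac{\lambda|\Delta_e|}{8\varepsilon}-H_e\Bigr)\le2\exp(C\lambda).$$
Combining this with (12) through $\sqrt{ab}\le(a+b)/2$, we obtain
$$\mathbb E\sum_e\exp\Bigl(\frac{\lambda|\Delta_e|}{16\varepsilon}\Bigr)\le2N\exp(2C\lambda).\tag{13}$$

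The remaining large errors are corrected explicitly. Put $K=32(C+1)$, and let $n_e$ be $\Delta_e/(K\varepsilon)$ rounded toward zero. The summand in (13) is at least $|n_e|\exp((2C+1)\lambda)$. Hence
$$\mathbb E\sum_e|n_e|\le2N\exp(-\lambda)\le2m/\varepsilon^2.$$

By Markov's inequality, with probability at least $1/3$ the messages have total length $O(mk)$ and $\sum_e|n_e|\le s:=\lceil6m/\varepsilon^2\rceil$. The number of integer vectors obeying the latter bound is at most
$$\binom{2N+s}{s}\le\bigl(3(1+\varepsilon^2d)\bigr)^s.$$
So $(n_e)$ can be appended using $O(mk)$ bits. The decoder subtracts $K\varepsilon n_e$ from its average and has error at most $K\varepsilon$ on every arc. Pad successful messages to a common length $L=O(mk)$.

To remove the coins, take a maximal family of data sets such that any two differ by more than $2K\varepsilon$ on some arc. It is finite because $|M_e|\le1$. By averaging, some value of the shared coins admits a successful message for at least a third of the family. These messages are distinct, so the family has at most $3\cdot2^L$ members. By maximality, the index of a nearest member is a deterministic summary with error $2K\varepsilon$.

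Halving the vectors divides $M$ by four. We have thus shown, for arbitrary data sets and every $\delta\in[d^{-1/2},1]$, that $O(m\varphi_\delta(d))$ bits give error $8K\delta$.

Finally, given $\varepsilon$, take $\delta=\max\{\varepsilon/(8K),d^{-1/2}\}$. If the first term attains the maximum, we are done. Otherwise $O(md)$ bits give error $8K/\sqrt d$. A further $O(1+\ln(8K/(\varepsilon\sqrt d)))$ bits per arc reduce the error to $\varepsilon$. The total is again $O(m\varphi_\varepsilon(d))$. $\square$

**Theorem 2.** *For every graph $G$ and every $0<\varepsilon\le1$,*
$$S(G,\varepsilon)=O\Bigl(\sum_u\varphi_\varepsilon(d_u)\Bigr).$$

*Proof.* For $j\in\mathbb Z$, define $D_j$ by $\varphi_\varepsilon(D_j)=2^j$, and put $V_j=\{u:d_u\ge D_j\}$. Consider the edges whose smaller endpoint degree lies in $[D_j,D_{j+1})$. They lie inside $V_j$, and there are at most $|V_j|D_{j+1}$ of them. If there is such an edge, then $D_{j+1}>1$, and Theorem 1 stores the class in $O(2^j|V_j|)$ bits. Concatenate these summaries and note that
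$$\sum_j2^j|V_j|=\sum_u\ \sum_{j:\,2^j\le\varphi_\varepsilon(d_u)}2^j\le2\sum_u\varphi_\varepsilon(d_u).\qquad\square$$

### The Lower Bound

**Theorem 3.** *Let $G$ be any graph and $0<\varepsilon\le1/24$. Every scheme that recovers all arcs within $\varepsilon$, with probability at least $2/3$, needs $\Omega(\sum_u\varphi_\varepsilon(d_u))$ bits, even with free shared coins. For cosine similarity, this holds on each of the following classes of data sets:*

- (i) *all given ratings equal 1 and all timestamps are equal, so the time constraint is vacuous;*
- (ii) *every user rates every item 1, timestamps lie in $\{0,1,2,3\}$, and $\tau\ge1$ is fixed.*

*The same holds for Pearson correlation with ratings in $\{1,2\}$.*

*Proof.* Assume that $G$ has an edge, and take a maximum cut $(U_0,U_1)$. Each vertex $u$ has $d'_u\ge d_u/2$ neighbors on the other side. Name the sides so that $U_0$ carries at least half of $\sum_u\varphi_\varepsilon(d_u)$.

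Put $D=(24\varepsilon)^{-2}\ge1$. For a non-isolated $u\in U_0$, let $s$ be the largest odd integer not exceeding $\min\{d'_u,D\}$. Let $q=\lfloor2\sqrt{D/s}\rfloor$. A *choice* for $u$ is a set $S_u$ of $s$ neighbors in $U_1$, together with numbers $\theta_{uv}\in\{1/q,2/q,\dots,1\}$ for $v\in S_u$. Put $\theta_{uv}=0$ for all other $v$.

We have $s\ge\min\{d'_u,D\}/3$ and $qd'_u/s\ge\max\{2,\sqrt{D/d'_u},\,d'_u/D\}$. The logarithm of the number of choices is therefore
$$\ln\left(\binom{d'_u}{s}q^s\right)\ge s\ln\frac{qd'_u}s=\Omega(\varphi_\varepsilon(d_u)).\tag{14}$$

Given a choice for every such $u$, consider the following experiment. Each $v\in U_1$, and each isolated user, gets an independent fair bit $\zeta_v$. For each $v\in S_u$ independently, user $u$ copies $\zeta_v$ with probability $\theta_{uv}$ and otherwise uses a fresh fair bit. Let $\zeta_u$ be the majority of these $s$ bits. It is also fair.

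All probabilities are rational, so the experiment can be realized on a finite uniform probability space. Take its points as the items, and put $I_w=\{\zeta_w=1\}$ for each user $w$.

The probability that $s-1$ fair bits are tied is
$$\iota_s=\binom{s-1}{(s-1)/2}2^{-(s-1)}\ge\frac1{\sqrt{2s}}.$$
For an edge with $u\in U_0$ and $v\in U_1$,
$$\frac{|I_u\cap I_v|}{|I|}=\frac{1+\theta_{uv}\iota_s}4.\tag{15}$$
Two different systems of choices thus differ in (15), on some edge, by at least
$$\frac1{4q\sqrt{2s}}\ge\frac1{8\sqrt{2D}}>2\varepsilon.$$

For class (i), let each user $w$ rate exactly the items of $I_w$. The cosine similarity is twice (15).

For class (ii), let $u\in U_0$ act at time 1 on $I_u$ and at time 3 elsewhere. Let $v\in U_1$ act at time 2 on $I_v$ and at time 0 elsewhere. Then $\Omega_i(u,v)=1$ exactly on $I_u\cap I_v$, and the similarity equals (15).

For Pearson correlation, replace each item by two copies, rated 1 and 2 by everyone who rated the original, at the original times. All centered ratings are $\pm1/2$, and the correlations equal the previous cosines.

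In each case, some value of the coins succeeds on two thirds of the constructed data sets. These need distinct summaries. Summing (14) over $U_0$ completes the proof. $\square$

### Rankings

The *linear ordering polytope* consists of the matrices $(\Pr[u\text{ precedes }v])_{u\ne v}$, taken over all probability distributions on the linear orders of $m$ elements.

**Corollary 1.** *For $m\ge2$ and $0<\varepsilon\le1/24$, the logarithm of the number of sup-norm balls of radius $\varepsilon$ needed to cover this polytope is $\Theta(m\varphi_\varepsilon(m))$. In particular, it is $\Theta(m\log m)$ for fixed $\varepsilon$.*

*Proof.* Take one item for each order $i$, and let $p_i$ be its probability. Put $x_{ui}=\sqrt{p_i}$, let $t_{ui}$ be the position of $u$ in order $i$, and take $\tau=\infty$. Theorem 2 for the complete graph gives the upper bound.

For the lower bound, use class (ii) of Theorem 3 and order the users by time on each item. Ties can be broken arbitrarily, because none occurs across the cut. $\square$

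### Scope

The memory of a streaming algorithm is a summary, so Theorem 3 applies to the method of Ahmed et al. and to any replacement for it. Theorem 2 needs an offline encoder. In one pass, two users and one item with integer timestamps already encode the greater-than problem on $\{0,\dots,\tau\}$. That problem needs $\Omega(\log\tau)$ bits of one-way communication (Miltersen, Nisan, Safra and Wigderson, JCSS, 1998).

Our decoder reads the whole summary. We do not prove that the same size is attainable with fast queries, or with separate sketches from which a similarity is computed using only the two users concerned.

## CLAIMS

1. For every social graph known to the decoder and every $\varepsilon\le1/24$, the optimal offline $\varepsilon$-summary of time-constrained cosine or Pearson similarity has $\Theta(\sum_u\varphi_\varepsilon(d_u))$ bits in the worst case.

2. The upper bound in claim 1 is independent of the number of items, the rating scale, the timestamp precision and the window length.

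3. The lower bound in claim 1 holds for randomized schemes. It is attained by varying only the sets of rated items, and also by varying only the timestamps.
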